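\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}

\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\R}{\mathbf{R}}

\begin{document}
\title{Corruption and botnet defense:\\ equilibria that switch $\omega^{d-1}$ times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $2d$-state mean-field game of Kolokoltsov and Malafeyev we ask how many times the population changes its choice of strategy before it settles. For every $d\ge2$, every execution rate and every positive discount, we give an open set of the remaining data, with small interaction and nearly equivalent strategies, on which the following holds. In every long-horizon equilibrium the susceptible agents become exactly indifferent between all $d$ strategies in bounded time, and remain so until a terminal period. For initial distributions near a reference stationary one, the switching times before indifference are well ordered, of order type at most $\omega^{d-1}$. On a nonempty open set of initial distributions the order type is exactly $\omega^{d-1}$, for every such equilibrium.
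\end{abstract}

\section{Introduction}

Kolokoltsov and Malafeyev \cite{KM} introduced a mean-field game (MFG) with $2d$ states, extending the models of corruption \cite{KM17} and botnet defense \cite{KB}. An agent is susceptible or infected and holds one of $d$ strategies. A decision to change strategy is executed at a rate $\la$. They studied stationary solutions with a unique best strategy, and constructed time-dependent solutions along which the control never changes. Their analysis leaves out the neighborhoods of bifurcation points, where several strategies are almost equally good. We ask what happens there: {\it how many times does the population change its mind before it settles?}

The answer is an ordinal that depends on the number of strategies. We work with an open set of data for which contagion is weak and acts mainly between agents using the same strategy, and the strategies are nearly equivalent for a susceptible agent. Every equilibrium on a long horizon then reaches exact indifference between all strategies in finite time. On an open set of initial distributions, the switching times before that moment have order type $\omega^{d-1}$, that is, they are ordered like $\mathbf N^{d-1}$ with the lexicographic order. For $d=2$ they form one convergent sequence. For $d=3$ they form infinitely many consecutive convergent sequences, whose limits converge in turn. Each further strategy adds a level. No larger order type occurs for initial distributions near the reference stationary one.

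In the botnet interpretation, the strategies are competing defense systems, and a virus passes most easily between computers with the same system. In the corruption interpretation, they are types of illegal behavior, and a bureaucrat is exposed mainly by demoted peers of the same type. In both cases a collective decision affects the optimal costs after three integrations: it changes the shares of the strategies, then the infection levels, then the costs. The resulting third-order equation lets a group of strategies become tied only through infinitely many switches. While one strategy alternates with a tied group of others, a small asymmetry breaks the tie each time that group is out of use. The group must therefore become tied again on every return, and this produces the nesting.

Section \ref{secmodel} recalls the model. Section \ref{secstat} specifies the data and derives the third-order equation. Section \ref{secswitch} counts the switches of its solutions. Section \ref{secmain} states and proves the main theorem.

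We close the introduction with notes on earlier work.

Mean-field games originate in \cite{LL} and \cite{HMC}. For existence in finite-state games see \cite{DGG}, and for exponential turnpike estimates under mild non-monotonicity see \cite{CP}. Revision of strategies at Poisson times by forward-looking agents is the perfect foresight dynamics of \cite{MM}, \cite{HS}. Epidemic games with linear control costs are known to have simple equilibria in several cases. The vaccination control in \cite{LD} jumps at most once, and with instantaneous choice of protection the mixed steady state of \cite{Tox} is reached by a most rapid approach.

Accumulation of switching times in optimal control is the phenomenon of Fuller \cite{Ful}; see \cite{Kup}, \cite{ZB} for its persistence under perturbation. The closest works to ours are \cite{ZLH} and \cite{BS}. The first finds chaotic chattering in a Hamiltonian problem with controls in a triangle. The second bounds from above the order of iterated accumulation for generic single-input time-optimal problems. We know of no earlier MFG in which iterated accumulation has been shown to occur.

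The scalar equation $s'''=\pm\operatorname{sign}s$, with its self-similar oscillating solution, is known from the thin film equation; see \cite{EGK} and \cite[Section 5]{GH}. We borrow three standard tools: the function $s\ddot s-\dot s^2/2$ from the oscillation theory of third-order equations, the duality identity of \cite{LL}, and Popov's multiplier \cite[Chapter 7]{Kh}.

\section{The model}
\label{secmodel}

The states are $jI$ and $jS$, $j=1,\dots,d$. Let $x_{jI},x_{jS}$ be the fractions of agents in them, and put $x_I=\sum_jx_{jI}$, $x_S=\sum_jx_{jS}$. An agent in $jI$ recovers at rate $q^j_+>0$. An agent in $jS$ is infected at rate
\[
r_j=q^j_-+\sum_i\beta_{ij}x_{iI},\qquad q^j_->0,\quad \beta_{ij}\ge0 .
\]
The costs per unit time are $w^j_S<w^j_I$, and the discount is $\de>0$.

Since we study ties, we let the population split between equally good strategies. Let $u^I_j(t)$ and $u^S_j(t)$ be the proportions of infected and of susceptible agents who choose $j$. These form measurable probability vectors $u^I,u^S$. The kinetic equations of \cite{KM} become
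\begin{equation}
\label{kin}
\begin{aligned}
\dot x_{jI}&=\la(x_Iu^I_j-x_{jI})+r_jx_{jS}-q^j_+x_{jI},\\
\dot x_{jS}&=\la(x_Su^S_j-x_{jS})-r_jx_{jS}+q^j_+x_{jI},
\end{aligned}
\end{equation}
and the HJB equations are
\begin{equation}
\label{hjb}
\begin{aligned}
&\dot g(jI)+\la\big(\min_ig(iI)-g(jI)\big)+q^j_+\big(g(jS)-g(jI)\big)+w^j_I=\de g(jI),\\
&\dot g(jS)+\la\big(\min_ig(iS)-g(jS)\big)+r_j\big(g(jI)-g(jS)\big)+w^j_S=\de g(jS).
\end{aligned}
\end{equation}
An {\it equilibrium} on $[0,T]$ is a solution of \eqref{kin}, \eqref{hjb}, with given $x(0)$ and terminal cost $g_T$, in which only minimizers are chosen:
\begin{equation}
\label{cons}
\sum_ju^A_j\big(g(jA)-\min_ig(iA)\big)=0\quad\text{a.e.},\qquad A=I,S.
\end{equation}
The left side of \eqref{cons} is nonnegative, so it suffices that its integral vanish. Hence \eqref{cons} is preserved when $u$ converges weakly-$*$ and $g$ converges uniformly. We use this in all compactness arguments below.

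\begin{remark}
Equilibria exist for all $x(0)$, $g_T$ and $T$. The controls form a convex weakly-$*$ compact set. Since \eqref{kin} is affine in $u$, the functions $x$ and $g$ depend continuously on $u$ in the uniform norm. The set of controls satisfying \eqref{cons} for this $g$ is nonempty and convex, and has a closed graph. The Kakutani--Fan--Glicksberg theorem gives a fixed point.
\end{remark}

From now on $u=u^S$. An interior point $t$ of the time interval is a {\it switching time} if the set $\{j:u_j>0\}$ is not a.e.\ constant in any neighborhood of $t$. The switching times form a relatively closed set.

We say that switching times have {\it depth} at least $0$, and that $t$ has depth at least $n+1$ if it is a limit of earlier times of depth at least $n$. We shall use the following standard property of ordinals. If the switching times are well ordered and $n\ge1$, then $t$ has depth at least $n$ exactly when the switching times before $t$ have supremum $t$ and their order type is a nonzero multiple of $\omega^n$.

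\section{Stationary MFG problem and small interaction}
\label{secstat}

Fix $d\ge2$, positive numbers $\la,\de,q_+,q_-$, and numbers $D_j$ with $D_j>D_d>0$ for $j<d$. The constants denoted by $C$ or implied by $O(\cdot)$ depend only on these numbers. Put
\[
Q=q_++q_-,\qquad a=\la+\de,\qquad \mu=\la+Q,\qquad K=\la q_+q_-/Q .
\]

Suppose first that $\beta=0$ and $q^j_\pm=q_\pm$. Let infected agents choose $d$, and let susceptible agents split according to a probability vector $\theta$ with positive entries. The stationary distribution $x^\theta$ of \eqref{kin} has positive entries and is given by
\[
x^\theta_{jI}+x^\theta_{jS}=\frac{q_+\theta_j+q_-\mathbf 1(j=d)}{Q},\qquad
\mu x^\theta_{jI}=q_-(x^\theta_{jI}+x^\theta_{jS})+\frac{\la q_-}{Q}\mathbf 1(j=d).
\]
We write $\theta^0=(1/d,\dots,1/d)$. For $\ep\ge0$ consider the data
\begin{equation}
\label{data}
\begin{gathered}
q^j_\pm=q_\pm,\qquad \beta_{ij}=\frac{\ep}{D_j}\mathbf 1(i=j),\\
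w^j_I=(\de+q_+)D_j+\la(D_j-D_d),\qquad w^j_S=-q_-D_j-\ep x^\theta_{jI}.
\end{gathered}
\end{equation}
(Adding one constant to all costs makes them positive and changes no decision.) At $\ep=0$, the equations \eqref{hjb} have the stationary solution
\[
g^0(jI)=D_j,\qquad g^0(jS)=0 .
\]
Thus infected agents strictly prefer $d$, and susceptible agents are indifferent.

For small $\zeta>0$, let $\mathcal P(\theta,\zeta)$ be the set of all data $(q^j_\pm,\beta_{ij},w^j_I,w^j_S)$ whose entries differ from those in \eqref{data} by less than $\ep\zeta$, for some $\ep\in(0,\zeta)$. This set is open among the admissible data, and it contains data with all $\beta_{ij}$ positive and arbitrarily small. For each of its elements we fix such an $\ep$.

Take an equilibrium with data in $\mathcal P(\theta,\zeta)$. The vector $g^0$ satisfies \eqref{hjb} up to $O(\ep)$, so the comparison principle gives
\[
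\|g(t)-g^0\|_\infty\le e^{-\de(T-t)}\|g_T-g^0\|_\infty+C\ep .
\]
We restrict the equilibrium to $[0,T']$, where
\begin{equation}
\label{Tprime}
T'=T-\de^{-1}\log^+\big(\|g_T-g^0\|_\infty/\ep\big).
\end{equation}
There $(g-g^0)/\ep=O(1)$. For small $\zeta$ it follows that $u^I=e_d$, the last basis vector.

Let $\Pi$ be the orthogonal projection of $\R^d$ onto the vectors with zero sum. Introduce
\[
h=\ep^{-1}\Pi\big(g(jS)\big)_j,\qquad z=\ep^{-1}\Pi\big(g(jI)-D_j\big)_j,\qquad \xi=x_S-q_+/Q,
\]
\[
y=\Pi\big(x_{jI}-x^\theta_{jI}\big)_j,\qquad p=\big(x_{jI}+x_{jS}-x^\theta_{jI}-x^\theta_{jS}\big)_j .
\]
These variables are $O(1)$, and $u$ is supported on the minimizers of $h$. Summing the second equations in \eqref{kin} gives
\begin{equation}
\label{xi}
\dot\xi=-Q\xi+O(\zeta),\qquad |\xi(t)|\le e^{-Qt}|\xi(0)|+C\zeta .
\end{equation}
The projection removes the minima from \eqref{hjb}, since they do not depend on $j$. We obtain
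\begin{equation}
\label{sys}
\begin{aligned}
\dot h&=(a+q_-)h-q_-z-y+R_1,\\
\dot z&=(a+q_+)z-q_+h+R_2,\\
\dot y&=-\mu y+q_-p+R_3,\\
q_-\dot p&=-\la q_-p-K(\theta-u)+R_4 .
\end{aligned}
\end{equation}
Here $R_1,R_2$ are polynomials in the $x_{jI}$ and in $(g-g^0)/\ep$ with coefficients $O(\zeta)$. The term $R_3$ is $-\la\xi\Pi e_d$ plus a polynomial in $x$ with coefficients $O(\zeta)$. Finally, $R_4=\la q_-\xi(u-e_d)$.

The function $x$ is uniformly Lipschitz. By \eqref{hjb}, $(g-g^0)/\ep$ is bounded in $W^{2,\infty}$. So are the $x_{jI}$, because $u^I$ is constant. Therefore
\[
R_1,\ \dot R_1,\ \ddot R_1,\ R_2,\ \dot R_2,\ R_3,\ \dot R_3,\ R_4=O(\zeta+|\xi|).
\]
With $\partial=d/dt$, the last two equations of \eqref{sys} give
\begin{equation}
\label{yeq}
(\partial+\la)(\partial+\mu)y=-K(\theta-u)+R_4+(\partial+\la)R_3 .
\end{equation}
Substitute $y$ from the first equation of \eqref{sys}, and eliminate $\dot z,\ddot z$ by the second. This proves the following.

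\begin{prop}
\label{propthird}
For small $\zeta$, the function $h$ is uniformly bounded in $W^{3,\infty}(0,T')$ and satisfies $h'''/K=\theta^0+f-u$, where a.e.
\begin{equation}
\label{fest}
|f-(\theta-\theta^0)|\le C\big(|h|+|\dot h|+|\ddot h|+|z|+|\xi|+\zeta\big).
\end{equation}
\end{prop}

By the {\it limit system} we mean \eqref{sys} with $\theta=\theta^0$, all $R_i=0$, and $u$ supported on the minimizers of $h$. It is invariant under permutations of the strategies.

\begin{prop}
\label{proplimit}
(i) The only bounded solution $(h,z,y,p)$ of the limit system on $\R$ is zero.

(ii) A bounded solution $(h,z,y,p)$ on $[0,\infty)$ is determined by $y(0)$ and $p(0)$.
\end{prop}

\begin{proof}
Put $v=K(\theta^0-u)$, $\phi_1=h+(q_-/q_+)z$ and $\phi_2=h-z$. Then
\[
\dot\phi_i=a_i\phi_i-y,\qquad h=c_1\phi_1+c_2\phi_2,
\]
where $a_1=a$, $a_2=a+Q$, $c_1=q_+/Q$ and $c_2=q_-/Q$.

(i) Let $\psi_i=\dot\phi_i+\mu\phi_i$. By \eqref{yeq},
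\[
v=\ddot\psi_i-(a_i-\la)\dot\psi_i-\la a_i\psi_i .
\]
The function $P=\theta^0\cdot h-\min_jh_j$ is nonnegative, and $v\cdot h=KP$. At almost every time all minimizing components of $h$ have the same derivative as $\min_jh_j$, so $v\cdot\dot h=K\dot P$. Hence $\sum_ic_i\,v\cdot\psi_i=K(\dot P+\mu P)$. It follows that
\[
W=KP-\sum_ic_i\Big(\dot\psi_i\cdot\psi_i-\frac{a_i-\la}{2}|\psi_i|^2\Big)
\]
satisfies
\[
\dot W=-K\mu P-\sum_ic_i\big(|\dot\psi_i|^2+\la a_i|\psi_i|^2\big).
\]
Since $W$ is bounded, the right side is integrable on $\R$. The functions $P,\psi_i,\dot\psi_i$ are Lipschitz, so they tend to zero at $\pm\infty$. Then so does $W$, and $\dot W=0$. Thus $\psi_i=0$. Boundedness gives $\phi_i=0$, and then $y=p=0$.

(ii) Let $h,z,y,p,v$ now denote the differences between two solutions with the same $y(0),p(0)$. Each control is supported on its own minimizers, so $v\cdot h\ge0$. For
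\[
\Lambda=q_-\big((p-y)\cdot h+y\cdot z\big)+\tfrac12|y|^2
\]
the equations give
\[
\dot\Lambda-\de\Lambda=-v\cdot h-(\la+q_++\de/2)|y|^2 .
\]
The function $e^{-\de t}\Lambda$ vanishes at $0$ and at infinity. Hence $y=0$. Then $p=0$, and $\phi_i=0$ by boundedness.
\end{proof}

\section{Switching near a tie}
\label{secswitch}

We now study the equation of Proposition \ref{propthird} on its own. Let $k\le d$ and $0<\ga<1/(4d^2)$. The number $\ga$ will be decreased finitely many times, depending only on $d$.

A {\it $k$-system} on an interval consists of functions $h_1,\dots,h_k\in W^{3,\infty}$, measurable functions $f_1,\dots,f_k$, and a measurable probability vector $u$ supported on the minimizers of $h$, such that a.e.
\begin{equation}
\label{ksys}
(h_i-h_j)'''=(f_i-u_i)-(f_j-u_j),\qquad |f_i|\le\ga .
\end{equation}
Only the differences of the $h_j$ matter. For $l\le k$ put
\[
N_l(t)=\max_{i,j\le l}\ \max\big\{|h_i-h_j|^{1/3},\ |\dot h_i-\dot h_j|^{1/2},\ |\ddot h_i-\ddot h_j|\big\}.
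\]
Thus $N_l(t)=0$ means that $h_1,\dots,h_l$ have the same $2$-jet at $t$. We shall use four simple properties.

{\it Restriction.} On an interval where all minimizers belong to a given subset, that subset forms a system with the same switching times.

{\it Scaling.} The map $h\mapsto\rho^{-3}h(t_0+\rho\,\cdot)$, $\rho>0$, preserves the class of $k$-systems and divides each $N_l$ by $\rho$.

{\it Compactness.} A sequence of $k$-systems on a compact interval, with $N_k$ bounded at one point, has a subsequence converging to a $k$-system. The differences converge in $C^2$, and $u,f$ converge weakly-$*$.

{\it Weights.} Almost everywhere on $\{h_i=h_j\}$ we have $(h_i-h_j)'''=0$, so $u_i-u_j=f_i-f_j$. Some weight is at least $1/d$. Hence a.e.\ every minimizer has weight at least $1/d-2\ga$, and the support of $u$ is exactly the set of minimizers. If $f=0$, all minimizers have equal weights.

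\begin{lemma}
\label{lempair}
Let $s\in W^{3,\infty}(t_0,t_1)$ satisfy $ss'''\ge0$ a.e.\ and $s(t_0)=\dot s(t_0)=0$. Then $s,\dot s,\ddot s$ are all nonnegative on $[t_0,t_1]$, or all nonpositive. In particular, $s(t_1)=0$ implies $s\equiv0$.
\end{lemma}

\begin{proof}
The function $s\ddot s-\dot s^2/2$ has derivative $ss'''$, so it is nonnegative. Hence $\dot s=0$ at every zero of $s$. Take a component of $\{s\ne0\}$, say with $s>0$. At its left end $s=\dot s=0$ and $\ddot s\ge0$, and on it $s'''\ge0$. So $\ddot s,\dot s\ge0$ there, and the component extends to $t_1$. There is thus at most one component.
\end{proof}

If $f_i=f_j$, the hypothesis $ss'''\ge0$ holds for $s=h_i-h_j$, since then $ss'''=(u_i+u_j)|s|$.

\begin{lemma}
\label{lemcore}
There is $c=c(d)>0$ such that for every $k$-system on $[t_0,t_1]$:

(i) if $N_k(t_0)=N_k(t_1)=0$, then $N_k\equiv0$;

(ii) if $N_k(t_0),N_k(t_1)\le c(t_1-t_0)$, then $N_k\equiv0$ on the middle third of $[t_0,t_1]$.
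\end{lemma}

\begin{proof}
Normalize $\sum_jh_j=0$ and put $V=h\cdot\ddot h-|\dot h|^2/2$. Then $|V|\le CN_k^4$ and
\[
\dot V=h\cdot f-\min_jh_j\ge(1/d-d\ga)\|h\|_\infty\ge\|h\|_\infty/(2d),
\]
where $\|h\|_\infty=\max_j|h_j(t)|$. This gives (i). It also shows that $N_k(t_0),N_k(t_1)\le M$ implies $\int_{t_0}^{t_1}|h|\le CM^4$.

On the other hand, if $N_k(t)\ge\rho$ and $t+\rho\le t_1$, then $\int_t^{t+\rho}|h|\ge c'\rho^4$ with $c'=c'(d)>0$. Indeed, by scaling we may take $\rho=1$, and a sequence with bounded third derivatives that tends to zero in $L^1$ also tends to zero in $C^2$.

Take $\rho=M/2$. The two estimates give $A=A(d)$ such that every subinterval of length $AM$ contains a point with $N_k<M/2$. Put $c=1/(6A)$ and $M=c(t_1-t_0)$. Move each endpoint inward by at most $AM$ to such a point, and repeat with $M/2,M/4,\dots$. Each endpoint moves in total by at most $2AM=(t_1-t_0)/3$ and converges to a zero of $N_k$. Now (ii) follows from (i).
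\end{proof}

An {\it entry} is a $k$-system on $[t_0,t_*]$ with $N_k(t_*)=0$ and $N_k>0$ on $[t_0,t_*)$. By Lemma \ref{lemcore} and \eqref{ksys}, an entry satisfies
\begin{equation}
\label{entry}
c(t_*-t)\le N_k(t)\le C(t_*-t).
\end{equation}
Hence the entries on $[-1,0]$ form a compact class: their limits are again entries.

\begin{prop}
\label{propupper}
If $\ga$ is small enough, the switching times of an entry of $k$ strategies accumulate at $t_*$ and are well ordered, of order type at most $\omega^{k-1}$.
\end{prop}

\begin{proof}
{\it Accumulation.} Otherwise the set of minimizers is a.e.\ equal to a fixed proper subset $B$ just before $t_*$. For $i\in B$ and $j\notin B$, the function $s=h_j-h_i\ge0$ satisfies $s'''\ge1/d-4\ga>0$ there. Its $2$-jet vanishes at $t_*$, so Taylor's formula gives $s<0$ before $t_*$, a contradiction.

{\it Leaving a tie.} Put $\nu=1/(50d)$ and $H_j=h_j-\min_ih_i$. We claim that for small $\ga$, every $l$-system on $[0,2]$ with $N_l(0)=0$ and $N_l>0$ on $(0,2]$ has two properties:

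(a) $H_j(1)\ge\nu$ for some $j$;

(b) if $H_j(1)\ge\nu$, then $H_j>0$ on $[1,2]$ and $H_j(2)\ge8\nu$.

\noindent If not, take a limit of counterexamples as $\ga\to0$. It has $f=0$, and $N_l(t)\ge ct$ by Lemma \ref{lemcore}. By Lemma \ref{lempair} no difference changes sign, so some $i$ is a minimizer throughout, with $u_i\ge1/d$. If $H_j(\tau)>0$, the same lemma and \eqref{ksys} give
\[
H_j(t)\ge H_j(\tau)+(t-\tau)^3/(6d),\qquad t\ge\tau .
\]
Such $j$ exist for arbitrarily small $\tau$, so $\max_jH_j(1)\ge1/(6d)>\nu$. If $H_j(1)\ge\nu$, taking $\tau=1$ gives $H_j\ge\nu$ on $[1,2]$ and $H_j(2)>8\nu$. So the approximating systems were not counterexamples.

{\it Well-ordering.} Fix a time before $t_*$ and call it $0$. Choose a smallest set $B$ that contains all minimizers on some interval $(0,\tau]$. Its members have the same $2$-jet at $0$, since otherwise one of them could be discarded.

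Suppose that their $2$-jets are not all equal at any time of $(0,\tau]$. Apply (a) to the system $B$ at the scales $2^{-n}\tau$, $n\ge1$. One index $j$ occurs for infinitely many $n$. Repeated use of (b) shows that $j$ is not a minimizer anywhere on $(0,\tau]$, contrary to the choice of $B$.

So the $2$-jets coincide again at some later time. By Lemma \ref{lemcore}(i), the set of minimizers equals $B$ just after $0$. Thus switching times never accumulate from the right, and they are well ordered.

{\it The bound.} We show by induction that at a time $t$ of depth at least $n\ge1$, some $n+1$ minimizers have the same $2$-jet. Let $B$ be the set of $j$ for which $(h_j,-\dot h_j,\ddot h_j)(t)$ is lexicographically least. Just before $t$ all minimizers belong to $B$. Since switching times accumulate there, $|B|\ge2$, which settles $n=1$.

Let $n\ge2$ and suppose $|B|\le n$. At a slightly earlier time of depth at least $n-1$, the induction hypothesis makes all members of $B$ have the same $2$-jet. By Lemma \ref{lemcore}(i) they remain tied until $t$, so there are no switches just before $t$. This is a contradiction.

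Consequently no time before $t_*$ has depth at least $k-1$, and the order type is at most $\omega^{k-1}$.
\end{proof}

We now find entries that attain this bound. Let $k\ge3$. An {\it excursion} of a $k$-system is a choice of interior times $\tau_0<\tau_1<\tau_2<\tau_3$ such that
\begin{itemize}
\item $N_{k-1}$ vanishes in neighborhoods of $\tau_0$ and $\tau_3$;
\item $k$ is the only minimizer on $(\tau_1,\tau_2)$;
\item $k$ is not a minimizer on $[\tau_0,\tau_1)\cup(\tau_2,\tau_3]$.
\end{itemize}

\begin{lemma}
\label{lemexc}
If $\ga$ and $\kappa>0$ are small enough, depending only on $d$, then every entry on $[-1,0]$ with $N_{k-1}(-1)\le\kappa N_k(-1)$ has an excursion in $(-1/2,0)$.
\end{lemma}

\begin{proof}
Otherwise take a limit of counterexamples as $\ga,\kappa\to0$. It is an entry with $f=0$ and $N_{k-1}(-1)=N_{k-1}(0)=0$. By Lemma \ref{lempair}, $h_1=\dots=h_{k-1}$ throughout.

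Put $\sigma=h_1-h_k$. A multiple zero of $\sigma$ at a time $t<0$ would give $\sigma\equiv0$ on $[t,0]$ by Lemma \ref{lempair}, which is impossible for an entry. So all its zeros in $[-1,0)$ are simple. They accumulate at $0$ by Proposition \ref{propupper}. Choose four consecutive zeros in $(-1/2,0)$ between which $\sigma$ has the signs $-,+,-$. Let $\tau_0,\tau_3$ be the midpoints of the two intervals where $\sigma<0$.

For the approximating entries, each $h_j-h_k$ with $j<k$ is $C^1$-close to $\sigma$. Hence $\min_{j<k}h_j-h_k$ is close to $\sigma$ and strictly monotone near the two middle zeros. It has exactly two zeros $\tau_1<\tau_2$ in $[\tau_0,\tau_3]$, with the same pattern of signs. On fixed neighborhoods of $\tau_0$ and $\tau_3$, the first $k-1$ strategies form a $(k-1)$-system with $N_{k-1}\to0$ uniformly. By Lemma \ref{lemcore}(ii), $N_{k-1}$ eventually vanishes near $\tau_0$ and $\tau_3$. This is an excursion, a contradiction.
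\end{proof}

We now fix $\ga$ and $\kappa$. The next lemma shows that a small bias of strategy $k-1$ breaks the tie during an excursion, so that a new entry is needed.

\begin{lemma}
\label{lemsub}
Let $k\ge3$ and $0<\alpha\le\ga$. There is $\eta_k(\alpha)>0$ with the following property. Suppose that an entry on $[-1,0]$ satisfies
\[
N_{k-1}(-1)=0,\qquad f_{k-1}\ge\alpha,\qquad |f_j|\le\eta_k(\alpha)\quad(j\le k-2).
\]
Then there is an interval $[t',t'']\subset(-1,0)$ on which $k$ is not a minimizer, and
\[
N_{k-1}(t'')=0,\qquad N_{k-1}(t')>0,\qquad N_{k-2}(t')\le\kappa N_{k-1}(t').
\]
\end{lemma}

\begin{proof}
Otherwise take a limit of counterexamples as $\eta_k\to0$. It is an entry with $N_{k-1}(-1)=0$, $f_1=\dots=f_{k-2}=0$ and $\alpha\le f_{k-1}\le\ga$. Lemma \ref{lempair} gives $h_1=\dots=h_{k-2}$ throughout. Lemma \ref{lemexc} gives an excursion $\tau_0<\tau_1<\tau_2<\tau_3$.

Put $s=h_{k-1}-h_1$. On $[\tau_0,\tau_1)$ we have $s'''=f_{k-1}+u_1>0$ where $s>0$, and $s'''=f_{k-1}-1<0$ where $s<0$. Lemma \ref{lempair} therefore yields
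\begin{equation}
\label{sign}
s(\tau_1)\dot s(\tau_1)\ge0 .
\end{equation}
On $(\tau_1,\tau_2)$ only strategy $k$ is chosen, so $s'''=f_{k-1}>0$. If the $2$-jet of $s$ vanished at $\tau_2$, then
\[
s(\tau_1)=-\frac12\int_{\tau_1}^{\tau_2}(t-\tau_1)^2f_{k-1}\,dt<0,\qquad
\dot s(\tau_1)=\int_{\tau_1}^{\tau_2}(t-\tau_1)f_{k-1}\,dt>0,
\]
contrary to \eqref{sign}. Hence $N_{k-1}(\tau_2)>0$.

Choose $t'\in(\tau_2,\tau_3)$ with $N_{k-1}(t')>0$, and put $t''=\tau_3$. Strategy $k$ lies strictly above the minimum on a neighborhood of $[t',t'']$, and $N_{k-2}(t')=0<\kappa N_{k-1}(t')$. These strict inequalities pass to the approximating entries. For those entries $N_{k-1}\to0$ uniformly near $t''$, so eventually $N_{k-1}(t'')=0$ by Lemma \ref{lemcore}(ii). This is a contradiction.
\end{proof}

Choose any $\alpha_{d-1}\in(0,\ga/2]$ and define successively
\begin{equation}
\label{alpha}
\alpha_{k-2}=\tfrac12\min\{\alpha_{k-1},\eta_k(\alpha_{k-1})\},\qquad k=d,d-1,\dots,3 .
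\end{equation}

\begin{prop}
\label{proplower}
Let $2\le k\le d$. Suppose that an entry of $k$ strategies on $[t_0,t_*]$ satisfies $N_{k-1}(t_0)\le\kappa N_k(t_0)$, and that a.e.\ near $t_*$
\begin{equation}
\label{hier}
\alpha_j\le f_j\le2\alpha_j,\qquad j=1,\dots,k-1 .
\end{equation}
Then $t_*$ has depth at least $k-1$, and the switching times in $(t_0,t_*)$ have order type exactly $\omega^{k-1}$.
\end{prop}

\begin{proof}
By Proposition \ref{propupper} it suffices to prove the claim on the depth, which that proposition also gives for $k=2$. Let $k\ge3$ and argue by induction.

After rescaling, Lemma \ref{lemexc} gives a zero of $N_{k-1}$ in the second half of $(t_0,t_*)$. The lemma applies again from that zero. Hence zeros of $N_{k-1}$ accumulate at $t_*$.

Let $t$ be such a zero, so close to $t_*$ that \eqref{hier} holds on $[t,t_*]$. By \eqref{alpha}, Lemma \ref{lemsub} applies on $[t,t_*]$ with $\alpha=\alpha_{k-1}$ and gives an interval $[t',t'']\subset(t,t_*)$. Cut this interval at the first zero of $N_{k-1}$. We obtain an entry of the first $k-1$ strategies satisfying the induction hypothesis, so its endpoint has depth at least $k-2$. These endpoints precede $t_*$ and accumulate at it.
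\end{proof}

\section{Main result}
\label{secmain}

We return to the game. Sets of distributions carry the relative topology of the simplex.

\begin{theorem}
\label{thmain}
Fix $d\ge2$, positive $\la,\de,q_+,q_-$, and $D_j>D_d>0$ for $j<d$. There exist a probability vector $\theta$, numbers $\zeta,T_1>0$, and nonempty open sets of distributions $X_1\subset X_0$ with $x^{\theta^0}\in X_0$, such that the following holds. For any data in $\mathcal P(\theta,\zeta)$ and any terminal cost there is $T_0$ such that, for all sufficiently large $T$, every equilibrium on $[0,T]$ has these properties.

(i) Whatever the initial distribution,
\begin{equation}
\label{tie}
g(1S)=g(2S)=\dots=g(dS)
\end{equation}
on $[T_1,T-T_0]$, and all $u_j$ are positive a.e.\ there. Let $t_*\le T_1$ be the least time such that \eqref{tie} holds on $[t_*,T-T_0]$.

(ii) If $x(0)\in X_0$, there are no switching times in $(t_*,T-T_0)$. Those in $(0,t_*)$ are well ordered, of order type at most $\omega^{d-1}$. There are infinitely many of them if $t_*>0$.

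(iii) If $x(0)\in X_1$, the switching times in $(0,t_*)$ have order type exactly $\omega^{d-1}$.
\end{theorem}

\begin{remark}
(i) A stationary solution is an equilibrium on every horizon, with its own $g$ as terminal cost. By \eqref{tie}, these data admit no stationary solution that is non-degenerate in the sense of \cite{KM}.

(ii) For $x(0)\in X_0$, each $u_j$ is either zero or at least $1/d-2\ga$, a.e.\ on $(0,T-T_0)$. Every switching time there is thus a discontinuity of the control. For $x(0)\in X_1$, no long-horizon equilibrium has a piecewise continuous control.

(iii) The sizes of $\mathcal P(\theta,\zeta)$, $X_0$ and $X_1$ come from compactness arguments and are not explicit. We do not claim that the equilibrium is unique, or that the maximal order type occurs for most initial distributions.
\end{remark}

\begin{proof}
We work on $[0,T']$, with $T'$ from \eqref{Tprime}. Let $F(t)$ be $|\theta-\theta^0|$ plus the right side of \eqref{fest}. On any interval where $F\le\ga$, the function $h/K$ is a $d$-system. The quantities $N_l$ below refer to $h/K$.

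Steps 1--3 use sequences of equilibria with $\zeta\to0$, $\theta\to\theta^0$ and $\xi\to0$ locally uniformly. By \eqref{sys} and Proposition \ref{propthird}, such a sequence has a subsequence converging locally uniformly to a bounded solution of the limit system, with $h$ converging locally in $C^2$.

{\it Step 1. There is $T_1$ such that, for small $\zeta$ and $|\theta-\theta^0|$, we have $F\le\ga$ and $h=0$ on $[T_1,T'-T_1]$.}

Otherwise the claim fails along a sequence at times $t_n$, with $t_n\to\infty$ and $T'_n-t_n\to\infty$. Shift $t_n$ to the origin. Then $\xi\to0$ by \eqref{xi}, and the limit is zero by Proposition \ref{proplimit}(i). So on $[t_n-1,t_n+1]$ both $F$ and $N_d$ tend to zero uniformly. Lemma \ref{lemcore}(ii) gives $h=0$ near $t_n$ for large $n$, a contradiction.

This proves (i) with $T_0=T_1+T-T'$, which does not depend on $T$.

{\it Step 2. There is an open neighborhood $X_0$ of $x^{\theta^0}$ such that $F\le\ga$ on $[0,T'-T_1]$ whenever $x(0)\in X_0$, the numbers $\zeta$ and $|\theta-\theta^0|$ are small, and $T'$ is large.}

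Only $[0,T_1]$ remains to be checked. Along a sequence with $x(0)\to x^{\theta^0}$ and $T'\to\infty$, the limit solves the limit system on $[0,\infty)$ with $y(0)=p(0)=0$. It is zero by Proposition \ref{proplimit}(ii). Hence $F\to0$ uniformly on $[0,T_1]$.

So $h/K$ is a $d$-system on $[0,T'-T_1]$. By Lemma \ref{lemcore}(i), $t_*$ is the first zero of $N_d$. On $(t_*,T'-T_1)$ all weights are positive, and on $[0,t_*]$ we have an entry if $t_*>0$. Proposition \ref{propupper} gives (ii).

{\it Step 3. Choice of the initial distribution.}

Starting from $x^{\theta^0}$, move a mass $\rho>0$ from each state $jS$, $j<d$, to $dS$. Fix $\rho$ so small that the resulting distribution $x^1$ lies in $X_0$. Note that $\xi=0$ at $x^1$.

Along a sequence with $x(0)\to x^1$ and $T'\to\infty$, the limit solution has
\[
y(0)=0,\qquad p(0)=\rho\,(-1,\dots,-1,d-1).
\]
By Proposition \ref{proplimit}(ii) it is invariant under permutations of the first $d-1$ strategies, so $N_{d-1}(0)=0$. Its component $h/K$ is a $d$-system that vanishes after $T_1$. If $N_d(0)=0$, Lemma \ref{lemcore}(i) would give $h\equiv0$. Boundedness would then give $z\equiv0$, hence $y\equiv p\equiv0$, which is false. So $N_d(0)>0$.

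It follows that there is $\zeta_1>0$ such that Steps 1 and 2 apply and
\begin{equation}
\label{cone}
N_d(0)>0,\qquad N_{d-1}(0)\le\kappa N_d(0)
\end{equation}
whenever $\zeta$, $|\theta-\theta^0|$, $|x(0)-x^1|$ and $1/T'$ are all less than $\zeta_1$.

{\it Step 4. Choice of the data.}

Take $\alpha_1,\dots,\alpha_{d-1}$ as in \eqref{alpha} and put
\[
\theta_j=\frac1d+\frac32\alpha_j\quad(j<d),\qquad \theta_d=\frac1d-\frac32\sum_{j<d}\alpha_j .
\]
Choose $\alpha_{d-1}$ so small that $\theta$ is positive and $|\theta-\theta^0|<\zeta_1$. This fixes $\theta$.

On $[t_*,T'-T_1]$ we have $h=0$, so $\dot z=(a+q_+)z+O(\zeta)$. Since $z$ is bounded and $t_*\le T_1$, integrating backward gives
\[
|z(t_*)|\le C\big(\zeta+e^{-a(T'-2T_1)}\big).
\]
Also $h,\dot h,\ddot h$ vanish at $t_*$, and $|\xi|\le C(|x(0)-x^1|+\zeta)$ by \eqref{xi}.

Now take $\zeta<\zeta_1$ small, let $X_1\subset X_0$ be a small open ball about $x^1$ of radius less than $\zeta_1$, and let $T'$ be large. Then for $x(0)\in X_1$ the right side of \eqref{fest} is less than $\alpha_1/2$ at $t_*$. By continuity the same holds near $t_*$. Hence \eqref{hier} holds there with $k=d$. By \eqref{cone}, Proposition \ref{proplower} applies to the entry on $[0,t_*]$ and gives (iii).
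\end{proof}

\end{document}
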